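# Monotone Shrinkage for Regression with an Arbitrary Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear regression with independent Gaussian coefficients whose variances are unknown but ordered. For orthonormal designs, Ma, Foster and Stine showed that maximizing the marginal likelihood over ordered variances comes within $4\sqrt{2/p}\,\sigma^2$ of the oracle Bayes risk. We remove the orthonormality assumption and find the optimal rate. For every full-rank design whose Gram matrix has condition number $\kappa$, the same procedure has excess risk at most $C\sigma^2(\log(e\kappa)/p)^{2/3}$, with no restriction on the size of the variances. For $\log(e\kappa)\le p$, the dependence on both $p$ and $\kappa$ is optimal. A second lower bound holds design by design and matches up to a power of $\log(e\kappa)$. The equivalence between marginal likelihood and Stein's unbiased risk estimate does not survive correlation: for every $\kappa>1$, minimizing the latter can leave a constant excess risk. We also treat misspecified priors, unknown error variance and designs with more features than observations. All bounds are nonasymptotic.

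## 1 INTRODUCTION

Features in a regression often come with a ranking of their likely importance. Consider the model

$$Y=X\beta+\epsilon,\quad \epsilon\sim N(0,\sigma^2I_n),\quad \beta_j\sim N(0,\lambda_j^*),\quad \lambda_1^*\ge\dots\ge\lambda_p^*\ge0, \tag{1}$$

where $X$ is a fixed $n\times p$ matrix and $\epsilon,\beta_1,\dots,\beta_p$ are independent. Ma et al. [2014] estimate $\lambda^*$ by maximum marginal likelihood under the order constraint and plug the result into the Bayes rule. Their Theorem 3.1 bounds the excess risk by $4\sqrt{2/p}\,\sigma^2$ when $X^TX=I_p$. Correlated features cannot be reduced to this case, because orthogonalizing them destroys the independence of the coefficients.

Most related theory also concerns independent coordinates. Ordered prior variances appear in Deaton [1980]. Beran and Dümbgen [1998] and Xie et al. [2012] choose monotone shrinkage factors by minimizing Stein's unbiased risk estimate (SURE), and Cavalier and Tsybakov [2001] mimic them with blockwise Stein rules. Ghosh et al. [2025] obtain fast rates for SURE by localization, and Datta et al. [2025] give near-minimax bounds for a cross-fitted isotonic empirical Bayes rule. In that setting the exponent $2/3$ is the one suggested by isotonic regression (Zhang [2002]).

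Results for correlated designs address other families. Kneip [1994] and Bellec and Yang [2020] treat ordered smoothers, which commute with each other. Ignatiadis and Lolas [2020] study a fixed number of group penalties under random designs. Han and Zhang [2026] allow correlated noise with an i.i.d. prior and compare with the coordinatewise Bayes rule. The Bayes rules of (1) form a $p$-parameter family of matrices that do not commute, and our benchmark is the full posterior mean. We know of no earlier regret rate for this problem.

We prove the rate $(\log(e\kappa)/p)^{2/3}$ and show that it is optimal. The SURE argument of Ma et al. cannot be extended, since the SURE minimizer is no longer uniformly consistent. A direct entropy argument also fails, since the variances are unbounded. Instead, we exchange the large coordinates of the estimate with those of the truth, control the exchange by the EM inequality, and apply an entropy bound to what remains.

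Section 2 defines the estimator. Section 3 gives the upper and lower bounds, and Section 4 treats unknown $\sigma^2$. Section 5 concludes, and the Appendix contains the remaining proofs.

## 2 MONOTONE SHRINKAGE FOR A GENERAL DESIGN

### 2.1 Model Formulation

Except in Section 3.5, $X$ has rank $p$. Let $Z$ be the least squares estimator and $S=\sigma^2(X^TX)^{-1}$ its covariance given $\beta$. Let $\kappa$ be the ratio of the largest to the smallest eigenvalue of $X^TX$. Write $\mathcal M=\{\lambda:\lambda_1\ge\dots\ge\lambda_p\ge0\}$.

For any $\lambda\in[0,\infty)^p$, put $\Lambda=\operatorname{diag}(\lambda)$ and $Q_\lambda=(S+\Lambda)^{-1}$. Under the prior $N(0,\Lambda)$, we have $Z\sim N(0,Q_\lambda^{-1})$. The posterior means, variances and second moments are

$$\beta^\lambda=\Lambda Q_\lambda Z=Z-SQ_\lambda Z,\qquad v_j^\lambda=(S-SQ_\lambda S)_{jj}=(\Lambda-\Lambda Q_\lambda\Lambda)_{jj},\qquad m_j^\lambda=(\beta_j^\lambda)^2+v_j^\lambda .$$

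A star denotes evaluation at $\lambda^*$, so $\beta^*$ is the oracle Bayes rule. We use the prediction risk $R(\check\beta)=p^{-1}E\|X(\check\beta-\beta)\|^2$, which is the risk of Ma et al. when $X^TX=I_p$. Since $\beta^*$ is the posterior mean,

$$R(\check\beta)-R(\beta^*)=p^{-1}E\|X(\check\beta-\beta^*)\|^2. \tag{2}$$

The letters $c,C$ denote positive absolute constants that may change from line to line, and $C_A$ depends only on $A$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

### 2.2 Maximum Marginal Likelihood Estimator

For positive definite matrices define

$$\ell(Q)=Z^TQZ-\log\det Q,\qquad D(Q,Q')^2=\|S^{1/2}(Q-Q')Z\|^2+\|S^{1/2}(Q-Q')S^{1/2}\|_F^2 .$$

We abbreviate $\ell(\lambda)=\ell(Q_\lambda)$ and $D(\lambda,\mu)=D(Q_\lambda,Q_\mu)$. The function $D$ is a metric, and $\|X(\beta^\lambda-\beta^\mu)\|^2\le\sigma^2D(\lambda,\mu)^2$.

The maximum marginal likelihood estimator (MMLE) is any measurable choice of

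$$\hat\lambda\in\arg\min_{\lambda\in\mathcal M}\ell(\lambda),\qquad \hat\beta=\beta^{\hat\lambda}.$$

The minimum exists because $\ell\to\infty$ as $\lambda_1\to\infty$. When $X^TX=I_p$, this is exactly the estimator of Ma et al. A hat denotes evaluation at $\hat\lambda$.

Multiplying $X$ by a scalar and dividing $\beta$ by it leaves the problem unchanged. In Sections 2.3 and 3.2 we may therefore assume $\kappa^{-1}I\preceq S\preceq I$. Then

$$\|\beta^\lambda-\beta^\mu\|^2+\|v^\lambda-v^\mu\|^2\le D(\lambda,\mu)^2. \tag{3}$$

### 2.3 A Pool-Adjacent-Violators Fixed Point

Part (i) below is the EM inequality of Dempster et al. [1977]. Part (iii) implies that $\hat\lambda$ is the Pool-Adjacent-Violators fit to its own posterior second moments $\hat m$.

**Lemma 2.1.** *Let $\lambda,\mu\in[0,\infty)^p$ agree outside an index set $H$ and be positive on $H$.*

*(i) $\ell(\mu)-\ell(\lambda)\le\sum_{j\in H}\{\log(\mu_j/\lambda_j)+(\mu_j^{-1}-\lambda_j^{-1})m_j^\lambda\}$.*

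*(ii) $D(\lambda,\mu)^2\le\sum_{j\in H}(\mu_j^{-1}-\lambda_j^{-1})^2(m_j^\lambda+1)$.*

*(iii) If $f\in\mathbb R^p$ is nonincreasing on every block where $\hat\lambda$ is constant, then $\sum f_j\hat m_j\le\sum f_j\hat\lambda_j$.*

*Proof.* (i) The ratio of the two marginal densities is the posterior expectation, under $\lambda$, of the ratio of the priors. Apply Jensen's inequality to its logarithm.

(ii) Let $M=\operatorname{diag}(\mu)$, and let $F$ be diagonal with entries $\mu_j^{-1}-\lambda_j^{-1}$ on $H$ and zero elsewhere. Then $Q_\mu-Q_\lambda=Q_\mu MF\Lambda Q_\lambda$. The matrix $S^{1/2}Q_\mu M=(I-S^{1/2}Q_\mu S^{1/2})S^{1/2}$ has norm at most one, and so does $\Lambda Q_\lambda S^{1/2}$. Hence $D^2\le\|F\beta^\lambda\|^2+\|F\|_F^2$.

(iii) Differentiation gives $\lambda_j^2\,\partial\ell/\partial\lambda_j=\lambda_j-m_j^\lambda$. The vector $(\hat\lambda_j+t\hat\lambda_j^2f_j)_j$ lies in $\mathcal M$ for small $t>0$, so the derivative of $\ell$ in this direction is nonnegative. □

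## 3 ORACLE RISK PROPERTIES

### 3.1 Failure of the SURE Estimator

For a general design, the unbiased risk estimate of $\beta^\lambda$ is

$$\mathrm{SURE}(\lambda)=\frac{\sigma^2}{p}\left\{p+\|S^{1/2}Q_\lambda Z\|^2-2\operatorname{tr}(SQ_\lambda)\right\}.$$

Let $\hat\beta_{\rm SURE}$ use any minimizer over $\mathcal M$, with infinite entries allowed so that the minimum is attained. Ma et al. show that $\hat\beta_{\rm SURE}=\hat\beta$ for orthonormal designs. Arbitrarily weak correlation can separate the two.

**Proposition 3.1.** *For every $\kappa>1$ there is $c_\kappa>0$ such that, for every even $p$, some design with condition number $\kappa$ and columns of equal length satisfies*

$$\sup_{\lambda^*\in\mathcal M}\{R(\hat\beta_{\rm SURE})-R(\beta^*)\}\ge c_\kappa\sigma^2 .$$

The proof is in Section 6.5. It uses very large, widely separated variances. SURE can tune the corresponding coordinates to fit the residuals of other features at almost no cost in degrees of freedom.

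### 3.2 Oracle Property with Order Assumption

We need two probabilistic lemmas, proved in the Appendix. The first applies to a Gaussian vector of any dimension. It matters that its constants $4000$ and $8$ do not depend on $A$. For $r,L\ge1$, set

$$\Gamma=r^{1/3}L^{2/3}+\min\{p^{1/3}L^{2/3},\,L\log^2(ep)\}. \tag{4}$$

**Lemma 3.1.** *Let $Z\sim N(0,Q_*^{-1})$, let $S$ be positive definite with $Q_*\preceq S^{-1}$, and let $A\ge1$. Let $\Theta$ be a convex set of nonincreasing vectors in $[0,L]^p$. Let $\theta\mapsto Q_\theta$ be smooth on $\Theta$, with $0\prec Q_\theta\preceq S^{-1}$ and $\partial Q_\theta/\partial\theta_j=-q_jq_j^T$ for vectors $q_j=q_j(\theta)$. Assume:*

*(a) $\sum_jq_jq_j^T\preceq A(Q_\theta+Q_*)$.*

*(b) For each $\theta^\circ\in\Theta$ there are weights $w_j\ge0$ with $\sum w_j\le r$ such that $q_j^T(Q_\theta+Q_*)^{-1}q_j\le Aw_j$ whenever $\|\theta-\theta^\circ\|_\infty\le1$.*

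*Then*

$$\log E\exp\sup_{\theta\in\Theta}\left\{\frac{D(Q_\theta,Q_*)^2}{4000}-\frac{\ell(Q_\theta)-\ell(Q_*)}{8}\right\}\le C_A\Gamma .$$

When $r=p$, condition (b) follows from (a) with $w_j=1$.

**Lemma 3.2.** *In model (1), fix $b^*\in[0,1]^p$ with $b_j^*\lambda_j^*\le1$, and put $\zeta_j=b_j^*(m_j^*-\lambda_j^*)$. Let*

$$\Xi=\sup_a\Big\{-\sum_j\big(2a_j+(a_j)_+^2\big)\zeta_j-\tfrac12\|a\|^2\Big\},$$

*where $a=b-b^*$ and $b$ ranges over the nondecreasing vectors in $[0,1]^p$. Then $\log Ee^{\Xi/72}\le Cp^{1/3}$.*

**Theorem 3.1.** *For every design of rank $p$ and every $\lambda^*\in\mathcal M$,*

$$R(\hat\beta)-R(\beta^*)\le C\sigma^2\left(\frac{\log(e\kappa)}{p}\right)^{2/3}.$$

*More strongly,*

$$\log E\exp\left\{c\,\|X(\hat\beta-\beta^*)\|^2/\sigma^2\right\}\le Cp^{1/3}\log^{2/3}(e\kappa). \tag{5}$$

*Proof.* Let $L=\log(e\kappa)$ and $\rho=D(\hat\lambda,\lambda^*)$. Let $T\ge1$ be an absolute constant, chosen at the end. Define

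$$\hat b_j=\frac1{\hat\lambda_j\vee T},\qquad b_j^*=\frac1{\lambda_j^*\vee T},\qquad a=\hat b-b^*,$$

$$h^2=\sum_ja_j^2(\hat m_j+1),\qquad J=\sum_j|a_j|\,|\hat m_j-m_j^*| .$$

With $d=\beta^*-\hat\beta$, we have $m_j^*-\hat m_j=2\hat\beta_jd_j+d_j^2+v_j^*-\hat v_j$. Since $|a_j|\le1/T$, Cauchy–Schwarz and (3) give

$$J\le2h\rho+\rho^2/T. \tag{6}$$

*Step 1: the large variances.* The vector $f_j=\hat b_ja_j$ is nonincreasing on each block of $\hat\lambda$. Therefore

$$\sum a_j\hat b_j\hat m_j\le\sum a_j\hat b_j\hat\lambda_j\le\sum a_j\le\sum a_jb_j^*\lambda_j^* .$$

The first inequality is Lemma 2.1(iii). The second holds because $a_j\ge0$ when $\hat\lambda_j<T$, and the third because $a_j\le0$ when $\lambda_j^*<T$. Subtracting $\sum a_jb_j^*\hat m_j$ yields

$$\sum a_j^2\hat m_j\le-\sum a_j\zeta_j+J/T. \tag{7}$$

Next apply Lemma 2.1(iii) to $f_j=-(a_j)_-^2$. Since $a_j<0$ forces $\hat\lambda_j>T\ge1$, we obtain $\sum(a_j)_-^2\le\sum(a_j)_-^2\hat m_j$. If instead $a_j>0$, then $\lambda_j^*>T$, and

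$$1=b_j^*m_j^*-\zeta_j\le\hat m_j+|\hat m_j-m_j^*|/T-\zeta_j .$$

Multiply this by $a_j^2$ and sum over such $j$. The two cases together give

$$\|a\|^2\le\sum a_j^2\hat m_j+J/T-\sum(a_j)_+^2\zeta_j .$$

Combining with (7),

$$h^2\le-\sum\big(2a_j+(a_j)_+^2\big)\zeta_j+3J/T\le\Xi+h^2/2+3J/T .$$

Now use (6) and $12h\rho/T\le h^2/2+72\rho^2/T^2$ to get

$$h^2\le4\Xi+156\rho^2/T^2. \tag{8}$$

*Step 2: the exchange.* Let $k^*=\#\{j:\lambda_j^*\ge T\}$ and $k=\#\{j:\hat\lambda_j\wedge\lambda_j^*\ge T\}$. Set

$$\mu=(\hat\lambda_1\vee T,\dots,\hat\lambda_{k^*}\vee T,\lambda^*_{k^*+1},\dots,\lambda_p^*),\qquad \nu=(\lambda_1^*,\dots,\lambda_k^*,\hat\lambda_{k+1},\dots,\hat\lambda_p).$$

Since $\mu\in\mathcal M$, we have $\ell(\hat\lambda)\le\ell(\mu)$. Lemma 2.1(i) gives

$$\ell(\mu)-\ell(\lambda^*)\le\sum_{j\le k^*}\Big\{\log\frac{\mu_j}{\lambda_j^*}+a_jm_j^*\Big\},\qquad \ell(\nu)-\ell(\hat\lambda)\le\sum_{j\le k}\Big\{\log\frac{\lambda_j^*}{\hat\lambda_j}-a_j\hat m_j\Big\}.$$

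Adding these three inequalities cancels the logarithms with $j\le k$, and leaves

$$\ell(\nu)-\ell(\lambda^*)\le J+\sum_{k<j\le k^*}\{\log(T/\lambda_j^*)+a_j\hat m_j\}.$$

The vector $f_j=a_j1\{\hat\lambda_j<T\}$ is nonincreasing on blocks. It equals $a_j\ge0$ for $k<j\le k^*$ and vanishes elsewhere. By Lemma 2.1(iii), summing over this range,

$$\sum a_j\hat m_j\le\sum Ta_j=\sum(1-T/\lambda_j^*).$$

Since $\log x+1-x\le0$, we obtain the first inequality in

$$\ell(\nu)-\ell(\lambda^*)\le J,\qquad D(\hat\lambda,\nu)\le h. \tag{9}$$

The second is Lemma 2.1(ii).

*Step 3: the exchanged vector lies in a small class.* Fix $k\le k^*$. Consider all $\lambda\ge0$ such that $\lambda_j=\lambda_j^*$ for $j\le k$, the remaining entries are nonincreasing, and $\lambda_j\le T$ for $k<j\le k^*$. Parametrize them by $\theta_j=L$ for $j\le k$, and for $j>k$ by

$$\theta_j=\psi(\lambda_j),\qquad \psi(t)=\log\frac{1+e\kappa t}{1+t}\in[0,L).$$

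The parameter set is convex. Write $Q=Q_\lambda$. Then $q_j=0$ for $j\le k$, and $q_j=\psi'(\lambda_j)^{-1/2}Qe_j$ for $j>k$, where $e_j$ is the $j$th unit vector. Also

$$1/\psi'(t)\le2(\kappa^{-1}+t)(1+t)\le4(\kappa^{-1}+t)+2t^2 .$$

Let $\Pi$ project onto the coordinates $j>k^*$. Since $S\succeq\kappa^{-1}I$,

$$\sum q_jq_j^T\preceq(4+2T)Q+2Q\Lambda\Pi\Lambda Q .$$

We have $\|\Pi(S+\Lambda^*)\Pi\|\le1+T$, which is equivalent to $\Pi\preceq(1+T)Q_*$. Using $\Lambda Q=I-SQ$ and $S^2\preceq S\preceq Q^{-1}$,

$$Q\Lambda\Pi\Lambda Q\preceq2\Pi+2QS^2Q\preceq2(1+T)Q_*+2Q .$$

So Lemma 3.1 applies with $A=8(1+T)$ and $r=p$.

Let $\Upsilon$ be the largest of the resulting suprema over $0\le k\le k^*$. There are at most $p+1$ of them, so $\log Ee^\Upsilon\le C_Tp^{1/3}L^{2/3}$. The vector $\nu$ belongs to one of these classes. By (9),

$$D(\nu,\lambda^*)^2\le4000\Upsilon+500J. \tag{10}$$

*Step 4: conclusion.* Both $\Upsilon$ and $\Xi$ are nonnegative, as the choices $\lambda=\lambda^*$ and $b=b^*$ show. By the triangle inequality, (9) and (10),

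$$\rho^2\le2h^2+8000\Upsilon+1000J .$$

Insert (6), use $2000h\rho\le\rho^2/2+Ch^2$, and then insert (8). This gives

$$\rho^2\le C(\Upsilon+\Xi)+(1/2+C/T)\rho^2,$$

where $C$ does not depend on $T$. Choosing $T\ge4C$ gives $\rho^2\le4C(\Upsilon+\Xi)$. The exponential moments of $\Upsilon$ and $\Xi$ and Cauchy–Schwarz prove (5). Jensen's inequality and (2) give the risk bound. □

**Remark 3.1.** The bound tends to zero whenever $\log\kappa=o(p)$. It is of smaller order than the orthonormal bound of Ma et al. whenever $\log\kappa=o(p^{1/4})$. We have not optimized $C$, so their explicit bound remains useful for orthonormal designs of moderate size.

### 3.3 Optimality

Let $\mathcal R(X)=\inf_{\check\beta}\sup_{\lambda^*\in\mathcal M}\{R(\check\beta)-R(\beta^*)\}$, where the infimum is over all estimators.

**Theorem 3.2.** *Write $L=\log(e\kappa)$.*

*(i) Every design of rank $p$ with $L\le2p^{1/3}$ satisfies $\mathcal R(X)\ge c\sigma^2p^{-2/3}L^{-2}$.*

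*(ii) For all $n\ge p\ge2$ and $\kappa\ge1$, some design with condition number $\kappa$ satisfies $\mathcal R(X)\ge c\sigma^2\min\{1,(L/p)^{2/3}\}$.*

The proof is in Section 6.4. Least squares has risk $\sigma^2$. Hence the largest value of $\mathcal R(X)$ at condition number $\kappa$ is of exact order $\sigma^2\min\{1,(L/p)^{2/3}\}$. In particular, the oracle can be mimicked uniformly over such designs if and only if $\log\kappa=o(p)$.

### 3.4 Oracle Property without Order Assumption

The exponential bound (5) transfers to other models through the Donsker–Varadhan inequality

$$E_PF\le\mathrm{KL}(P\|P')+\log E_{P'}e^F. \tag{11}$$

**Corollary 3.1.** *Suppose $\beta\sim N(0,\Sigma)$ for an arbitrary covariance $\Sigma$, with Bayes rule $\beta^\Sigma$. Then*

$$R(\hat\beta)-R(\beta^\Sigma)\le C\sigma^2\left\{\Big(\frac{\log(e\kappa)}p\Big)^{2/3}+\frac1p\inf_{\lambda\in\mathcal M}\mathrm{KL}\big(N(0,S+\Sigma)\,\|\,N(0,S+\Lambda)\big)\right\}.$$

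*Proof.* Fix $\lambda\in\mathcal M$ and call the divergence $K$. By (5) and (11),

$$E\|X(\hat\beta-\beta^\lambda)\|^2\le C\sigma^2\{p^{1/3}\log^{2/3}(e\kappa)+K\}.$$

Let $Q_\Sigma=(S+\Sigma)^{-1}$, and let $t_i$ be the eigenvalues of $Q_\lambda Q_\Sigma^{-1}$. Since $S\preceq2(Q_\lambda+Q_\Sigma)^{-1}$,

$$\sigma^{-2}E\|X(\beta^\lambda-\beta^\Sigma)\|^2\le2\sum\frac{(t_i-1)^2}{t_i+1}\le4\sum(t_i-1-\log t_i)=8K .$$

Combine the two bounds and use (2) for the prior $N(0,\Sigma)$. □

### 3.5 Designs of Any Rank

An upper bound on the variances can replace every assumption on $X$. In this subsection take $Z=Y$, $S=\sigma^2I_n$ and $Q_\lambda=(S+X\Lambda X^T)^{-1}$. Let $\hat\beta_B$ be the posterior mean at a minimizer of $\ell$ over $\{\lambda\in\mathcal M:\lambda_1\le B\}$.

**Theorem 3.3.** *Let $X$ be any matrix of rank $r\ge1$, with $p>n$ allowed. Suppose $\lambda^*\in\mathcal M$ and $\lambda_1^*\le B$, and put $L=\log(e+B\|X\|^2/\sigma^2)$. Then*

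$$E\|X(\hat\beta_B-\beta)\|^2-E\|X(\beta^*-\beta)\|^2\le C\sigma^2\{r^{1/3}L^{2/3}+L\log^2(ep)\}.$$

*Proof.* We have $X\beta^\lambda=Y-SQ_\lambda Y$, so again $\|X(\beta^\lambda-\beta^*)\|^2\le\sigma^2D(\lambda,\lambda^*)^2$. Put $t=\sigma^2/\|X\|^2$ and $\theta_j=\log(1+\lambda_j/t)\in[0,L]$. Then $q_j=(\lambda_j+t)^{1/2}Q_\lambda x_j$, where $x_j$ is the $j$th column of $X$. Both terms in

$$Q_\lambda^{-1}=(\sigma^2I-tXX^T)+X(\Lambda+tI)X^T$$

are positive semidefinite. It follows that $\sum q_jq_j^T\preceq Q_\lambda$. It also follows that the weights $w_j=q_j^TQ_\lambda^{-1}q_j=(\lambda_j+t)x_j^TQ_\lambda x_j$ sum to at most $r$, and change by a factor of at most $e^2$ when $\theta$ moves by at most one in the sup norm.

Lemma 3.1 therefore applies with $A=e^2$. The likelihood difference is nonpositive at the minimizer, so $ED^2\le C\Gamma$ there. □

## 4 ESTIMATION OF $\sigma^2$

Return to designs of rank $p$, and assume $n>p$. Let $\hat\sigma^2=\|Y-XZ\|^2/(n-p)$, and let $\bar\beta$ be the MMLE computed with $\hat\sigma^2$ in place of $\sigma^2$.

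**Proposition 4.1.** *For every $\lambda^*\in\mathcal M$,*

$$R(\bar\beta)-R(\beta^*)\le C\sigma^2\left\{\Big(\frac{\log(e\kappa)}p\Big)^{2/3}+\frac1{n-p}\right\}.$$

*Proof.* Condition on $\tau=\hat\sigma^2/\sigma^2$, which is independent of $Z$. Consider the model with error variance $\tau\sigma^2$ and prior variances $\tau\lambda^*$. Its MMLE is $\bar\beta$, and its Bayes rule is the same function of $Z$ as $\beta^*$. The divergence of the true law of $Z$ from its law in this model is

$$\frac p2(\tau^{-1}-1+\log\tau)\le\frac{p(\tau-1)^2}{2\tau}.$$

By (5) and (11),

$$E\big[\|X(\bar\beta-\beta^*)\|^2\mid\tau\big]\le C\sigma^2\{\tau p^{1/3}\log^{2/3}(e\kappa)+p(\tau-1)^2\}.$$

Finally, $E\tau=1$ and $E(\tau-1)^2=2/(n-p)$. □

## 5 CONCLUSIONS

Monotone shrinkage by marginal likelihood does not need orthogonal features. Correlation costs a factor $\log^{2/3}(e\kappa)$, and in the worst case no estimator avoids this cost.

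Our guarantees concern a global maximizer of a nonconvex likelihood. Pool-Adjacent-Violators computes it for orthonormal designs, but we have not proved that it can be found in polynomial time in general. We also leave open whether the bound $B$ in Theorem 3.3 can be replaced by a condition on the design alone.

## 6 APPENDIX

### 6.1 A Chaining Bound

Let $\Theta$ be a set of nonincreasing vectors in $[0,L]^p$, and let $\Gamma$ be as in (4). Write $\|\theta\|_w^2=\sum w_j\theta_j^2$, where $w_j\ge0$ and $\sum w_j\le r$. Let $g$ be a standard Gaussian vector.

**Lemma 6.1.** *(i) For $0<\eta\le1$, $\Theta$ splits into at most $e^{C\Gamma/\eta}$ sets of $\|\cdot\|_\infty$-diameter at most $\eta$. It also splits into at most $e^{C\Gamma}$ sets of $\|\cdot\|_w$-diameter at most $\sqrt\Gamma$.*

*(ii) There is an absolute constant $c_1\in(0,1/5]$ with the following property. Let $A\ge1$, and let $\Theta$ have diameters at most $c_1/A$ and $\sqrt\Gamma$ in these two norms. Let $N_\theta$ be symmetric matrices that vanish at some point of $\Theta$ and satisfy*

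$$\|N_\theta-N_{\theta'}\|\le A\|\theta-\theta'\|_\infty,\qquad\|N_\theta-N_{\theta'}\|_F\le A\|\theta-\theta'\|_w. \tag{12}$$

*Then $\log E\exp\sup_\theta(g^TN_\theta g-\operatorname{tr}N_\theta)\le C_A\Gamma$.*

*Proof.* (i) Monotone functions with values in $[0,1]$ have $\varepsilon$-entropy at most $C/\varepsilon$ in $L^2$ of any probability measure (van der Vaart and Wellner [1996], Theorem 2.7.5). So $\Theta$ has entropy $H_w(\varepsilon)\le CL\sqrt r/\varepsilon\le C\Gamma^{3/2}/\varepsilon$. This gives the second partition, and also $\int_0^{\sqrt\Gamma}H_w(\varepsilon)^{1/2}d\varepsilon\le C\Gamma$.

Rounding down to multiples of $\eta$ gives at most $\binom{p+\lfloor x\rfloor}{p}$ vectors, where $x=L/\eta$. The logarithm $H_\infty(\eta)$ of this number is at most $x\log(2ep/x)$ for $x\le p$, and at most $p\log(2ex/p)$ for $x\ge p$. Integrating gives $\int_0^1H_\infty\le CL\log^2(ep)$. Both expressions are also at most $Cp^{1/3}x^{2/3}$, so $\int_0^1H_\infty\le Cp^{1/3}L^{2/3}$. Thus $\int_0^1H_\infty\le C\Gamma$, and monotonicity gives $H_\infty(\eta)\le C\Gamma/\eta$.

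(ii) We use Theorem 3.5 of Dirksen [2015], together with the entropy-integral bounds for the chaining functionals. Suppose the increments of a process exceed $\sqrt u\,d_2+u\,d_1$ in absolute value with probability at most $2e^{-u}$. Then for $u\ge1$, with probability at least $1-e^{-u}$, its largest deviation from its value at a fixed point is at most

$$C\Big\{\int H_{d_2}^{1/2}+\int H_{d_1}+\sqrt u\,\operatorname{diam}_{d_2}+u\,\operatorname{diam}_{d_1}\Big\}.$$

The elementary inequality

$$\log Ee^{x(g_1^2-1)}\le x^2/(1-2|x|),\qquad |x|<1/2, \tag{13}$$

and Chernoff's bound verify the increment condition with $d_2=2A\|\cdot\|_w$ and $d_1=2A\|\cdot\|_\infty$. The resulting bound is $CA(\Gamma+\sqrt{u\Gamma})+Cc_1u$. For small $c_1$ this is at most $C_A\Gamma+u/2$. Integrate the tail. □

### 6.2 Proof of Lemma 3.1

We average each candidate with the truth, a device familiar from the theory of maximum likelihood (Birgé and Massart [1993]; van de Geer [2000]). Here the average is taken between precision matrices. Put $P_\theta=(Q_\theta+Q_*)/2$, $\gamma=10^{-3}$, and

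$$\Delta_\theta^2=\|P_\theta^{-1/2}(P_\theta-Q_*)Z\|^2+\|P_\theta^{-1/2}(P_\theta-Q_*)P_\theta^{-1/2}\|_F^2 .$$

Since $S\preceq P_\theta^{-1}$, we have $D(Q_\theta,Q_*)^2\le4\Delta_\theta^2$. Since $\ell$ is convex in $Q$, the expression in the lemma is at most

$$W_\theta=\gamma\Delta_\theta^2-\tfrac14\{\ell(P_\theta)-\ell(Q_*)\}.$$

Both $W_\theta$ and conditions (a), (b) are invariant under invertible linear transformations of $Z$. We may therefore take $Q_*=I$, so that $P_\theta\succeq I/2$.

*Reduction to a cell.* Split $\Theta$ into sets of sup-diameter at most $c_1/(2A)$. In each set take the weights given by (b) at one of its points, and split again into cells of $\|\cdot\|_w$-diameter at most $\sqrt\Gamma$. There are at most $e^{C_A\Gamma}$ cells, so it suffices to treat one. Fix a point $\pi$ in it and put

$$P=P_\pi,\qquad x=P^{1/2}Z,\qquad M_\theta=P^{-1/2}(P_\theta-P)P^{-1/2}.$$

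On the convex hull of the cell, the matrices $E_j=-P_\theta^{-1/2}(\partial_jP_\theta)P_\theta^{-1/2}$ are positive semidefinite, with $\sum E_j\preceq AI$ and $\operatorname{tr}E_j\le Aw_j$. Hence $\|\sum y_jE_j\|\le A\|y\|_\infty$. Because $\operatorname{tr}(E_iE_j)\ge0$, we also have

$$\Big\|\sum y_jE_j\Big\|_F^2\le\sum_{i,j}y_j^2\operatorname{tr}(E_iE_j)\le A^2\|y\|_w^2 .$$

Integration along segments first gives $e^{-1/10}P\preceq P_\theta\preceq e^{1/10}P$. It then shows that $M_\theta$ satisfies (12) with constant $2A$. In particular, $\|M_\theta\|\le1$ and $\|M_\theta\|_F^2\le4A^2\Gamma$.

The comparison of $P_\theta$ with $P$, and the bound $\log\det(I+M)\le\operatorname{tr}M$, give

$$\Delta_\theta^2\le4\Delta_\pi^2+4x^TM_\theta^2x+4\|M_\theta\|_F^2,\qquad \ell(P_\theta)-\ell(P)\ge x^TM_\theta x-\operatorname{tr}M_\theta .$$

Set $N_\theta=4\gamma M_\theta^2-M_\theta/4$ and $U=4\gamma\Delta_\pi^2-\{\ell(P)-\ell(I)\}/4$. Then

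$$W_\theta\le U+x^TN_\theta x-\operatorname{tr}N_\theta+C_A\Gamma, \tag{14}$$

and $N_\theta$ satisfies (12) with constant $2A/3$.

*Change of measure.* Let $t_i\ge1/2$ be the eigenvalues of $P$, and let $s_i=(t_i-1)/(t_i+1)$. Multiplying the density of $Z$ by $e^U$ gives a multiple of a centered Gaussian density. In the eigenbasis of $P$, its precisions are

$$\frac{1+t_i}2-\frac{8\gamma(t_i-1)^2}{t_i}=\frac{1+t_i}2(1-\varepsilon_i),\qquad 0\le\varepsilon_i\le48\gamma s_i^2 .$$

Since $(1-1/t_i)^2\le9s_i^2$, its total mass is

$$Ee^U=\prod_i(1-s_i^2)^{1/4}(1-\varepsilon_i)^{-1/2}e^{4\gamma(1-1/t_i)^2}\le e^{-(1/4-84\gamma)\|s\|^2}\le e^{-\|s\|^2/8}. \tag{15}$$

Under the normalized measure, $x=V^{1/2}g$, where $V$ has eigenvalues $(1+s_i)/(1-\varepsilon_i)$. These differ from one by at most $2|s_i|$. Thus $\|V\|\le3$ and

$$\operatorname{tr}\{N_\theta(V-I)\}\le2\|N_\theta\|_F\|s\|\le\|s\|^2/8+C_A\Gamma .$$

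With $N'_\theta=V^{1/2}N_\theta V^{1/2}$, inequality (14) becomes

$$W_\theta\le U+\|s\|^2/8+(g^TN'_\theta g-\operatorname{tr}N'_\theta)+C_A\Gamma .$$

Lemma 6.1(ii) applies to $N'_\theta$ with constant $2A$. Together with (15), it gives $E\exp\sup W_\theta\le e^{C_A\Gamma}$ on the cell. □

### 6.3 Proof of Lemma 3.2

Write $\beta_j=(\lambda_j^*)^{1/2}g_j$, so that $\zeta_j=b_j^*\lambda_j^*E[g_j^2-1\mid Y]$. Let $F_a$ be diagonal with entries $-b_j^*\lambda_j^*(2a_j+(a_j)_+^2)/72$. Conditional Jensen gives

$$Ee^{\Xi/72}\le E\exp\sup_a\{g^TF_ag-\operatorname{tr}F_a-\|a\|^2/144\}.$$

Apply Lemma 6.1(i) to the vectors $1-b$, with $L=1$, $r=p$, $w_j=1$ and $\eta=c_1$. Here $\Gamma\le2p^{1/3}$. Intersect the two partitions, and fix a point $a^\circ$ in each of the at most $e^{C\Gamma}$ cells.

On a cell, $\|a\|^2\ge\|a^\circ\|^2/2-\Gamma$. The entries of $F_{a^\circ}$ are bounded in absolute value by $|a_j^\circ|/24$, so (13) gives

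$$\log E\exp(g^TF_{a^\circ}g-\operatorname{tr}F_{a^\circ})\le\|a^\circ\|^2/288 .$$

This cancels the penalty up to $\Gamma$. Under the corresponding tilted measure, $g$ has a diagonal covariance $V$ with $\|V\|\le2$ and $\|V-I\|_F\le\|a^\circ\|/11$. To absorb the resulting shift we use the sharper form of the same estimate: as $1-2/24=11/12$, (13) bounds the logarithm above by $\|a^\circ\|^2/528$. This leaves a spare term $-c\|a^\circ\|^2$, with $c=1/288-1/528$.

The matrices $N_a=F_a-F_{a^\circ}$ satisfy (12) with constant $1/18$. Hence $\operatorname{tr}\{N_a(V-I)\}\le c\|a^\circ\|^2+C\Gamma$, and Lemma 6.1(ii) applies to $V^{1/2}N_aV^{1/2}$ with $A=1$. Each cell therefore contributes at most $e^{C\Gamma}$. Sum over the cells. □

### 6.4 Proof of Theorem 3.2

Divide the indices into $k$ consecutive nonempty blocks of size at most $2p/k$, with coordinate projections $\Pi_i$. Let $\lambda^\circ$ be positive and constant on blocks. Put $Q_0=(S+\Lambda^\circ)^{-1}$ and $\tau=p^{-1}\operatorname{tr}(\Lambda^\circ Q_0SQ_0)\le1/4$. Suppose that $0<\delta\le\tau/4$, that $\delta^2p\le k$, and that $\lambda^\circ$ falls by a factor of at least $e^{3\delta}$ between consecutive blocks. We claim that

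$$\mathcal R(X)\ge c\sigma^2\delta^2\tau^2. \tag{16}$$

The argument is of van Trees type (Gill and Levit [1995]). Multiply $\lambda^\circ$ on block $i$ by $1+\omega_i$, where the $\omega_i$ are independent with density $\pi(\omega)\propto(\delta^2-\omega^2)_+^4$. All the resulting vectors lie in $\mathcal M$.

Rescale the coordinates so that $\Lambda^\circ=I$. This preserves the loss and $\tau$. Put

$$\Omega=\sum\omega_i\Pi_i,\qquad Q=(S+I+\Omega)^{-1},\qquad N=Q_0SQ_0,\qquad K=\sum\Pi_iQ_0\Pi_i .$$

Then $Q\preceq2I$, $Q^{-1}\preceq2Q_0^{-1}$ and $0\preceq N\preceq Q_0\preceq I$. Consequently

$$G:=\operatorname{tr}(NK)\ge\sum_i\|\Pi_iN\Pi_i\|_F^2\ge\sum_jN_{jj}^2\ge\tau^2p .$$

For an estimator $\check\beta$, let $d=S^{-1/2}(Z-\check\beta)-S^{1/2}QZ$, so that $\sigma^2\|d\|^2=\|X(\check\beta-\beta^*)\|^2$. We may assume $E\|d\|^2<\infty$. Let $\phi_i=S^{1/2}Q_0\Pi_iQ_0Z$, and let $s_i$ be the derivative in $\omega_i$ of the log joint density of $(\omega,Z)$. Integration by parts in $\omega_i$, with the identity $QSQ_0=N-Q\Omega N$, gives

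$$-E\,d^T\sum s_i\phi_i=E\operatorname{tr}(QSQ_0K)\ge G-2\delta\tau p\ge G/2. \tag{17}$$

The $\phi_i$ depend only on $Z$. Another integration by parts therefore gives $E\|\sum s_i\phi_i\|^2=\sum_{i,j}E[-(\partial_is_j)\phi_i^T\phi_j]$. With $u=QZ$,

$$-\partial_is_j=-1_{\{i=j\}}(\log\pi)''(\omega_i)+u^T\Pi_iQ\Pi_ju-\tfrac12\operatorname{tr}(Q\Pi_iQ\Pi_j).$$

In the positive semidefinite order, this matrix is at most the diagonal matrix with entries $-(\log\pi)''(\omega_i)+2\|\Pi_iu\|^2$. Here $-(\log\pi)''$ is nonnegative with mean $C\delta^{-2}$. Given $\omega$,

$$E\|\phi_i\|^2\le2\operatorname{tr}(N\Pi_iQ_0\Pi_i),\qquad E\|\Pi_iu\|^2\le4p/k .$$

Centered jointly Gaussian vectors satisfy $E\|y\|^2\|y'\|^2\le3E\|y\|^2E\|y'\|^2$. Hence

$$E\Big\|\sum s_i\phi_i\Big\|^2\le C(\delta^{-2}+p/k)G\le C\delta^{-2}G .$$

Cauchy–Schwarz in (17) gives $E\|d\|^2\ge c\delta^2G$, which proves (16).

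(i) Some interval $[t,et]$ contains at least $p/L$ eigenvalues of the original $S$. Take $k=\lceil p^{1/3}\rceil$, and let $\lambda^\circ=te^{1-i/k}$ on block $i$. By the Courant–Fischer theorem, at least $p/L$ of the eigenvalues $y$ of $(\Lambda^\circ)^{-1/2}S(\Lambda^\circ)^{-1/2}$ lie in $[1/e,e]$. Thus $\tau=p^{-1}\sum y/(1+y)^2\ge1/(6L)$. The choice $\delta=p^{-1/3}/48$ meets all the conditions of (16).

(ii) For $\kappa<e$, use (i). Otherwise $\log\kappa\ge L/2$. Put $\xi=\min(1,L/p)^{1/3}$ and $k=\lceil p\xi^2\rceil$, so that $2\le k\le\min(p,2p\xi^2)$. Let $\lambda^\circ$ decrease geometrically over the blocks from $1$ to $1/\kappa$, and choose $X$ with $S=\Lambda^\circ$. Then $\tau=1/4$, and the log ratio between consecutive blocks is at least $L/(2k)\ge\xi/4$. Apply (16) with $\delta=\xi/16$. □

### 6.5 Proof of Proposition 3.1

Let $p=2k$ and $s=(\kappa-1)/(\kappa+1)$. Choose $X$ so that

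$$S=\begin{pmatrix}I_k&sI_k\\ sI_k&I_k\end{pmatrix}.$$

For $j\le k$, let $\lambda_j^*=M^{k+1-j}$ and $\lambda_{k+j}^*=1$. Write $\beta_j=(\lambda_j^*)^{1/2}g_j$, and let $M\to\infty$ with $g$ and the noise held fixed. The variables $z_j=Z_{k+j}\sim N(0,2)$ do not depend on $M$ and are independent of $g_1,\dots,g_k$.

For a candidate $\lambda$, put $u=Q_\lambda Z$. For $j\le k$, put $a_j=u_j$ and $t_j=\lambda_{k+j}/(1+\lambda_{k+j})$. The equation $(S+\Lambda)u=Z$ gives

$$u_{k+j}=(1-t_j)(z_j-sa_j),\qquad w_j:=(Su)_{k+j}=(1-t_j)z_j+st_ja_j .$$

Uniformly as $\lambda_k\to\infty$, we have $p\,\mathrm{SURE}(\lambda)/\sigma^2-p=F(t,a)+o(1)$, where

$$F(t,a)=\sum_{j\le k}\{w_j^2+(1-s^2)a_j^2-2(1-t_j)\}.$$

At a SURE minimizer, comparison with $\lambda\equiv\infty$ gives $u^TSu\le2p$. For $j\le k$, either $\lambda_j=\infty$ and $a_j=0$, or

$$\lambda_ja_j=Z_j-(Su)_j. \tag{18}$$

Almost surely, therefore, $\lambda_j\to\infty$ and eventually $a_jg_j\ge0$.

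Conversely, fix $(t,a)$ with $1>t_1\ge\dots\ge t_k\ge0$ and all $a_jg_j>0$. Solving (18) gives $\lambda_j\sim(\lambda_j^*)^{1/2}g_j/a_j$, so this pair is produced by some $\lambda\in\mathcal M$ for large $M$. It follows that every limit point of the pairs $(t,a)$ chosen by SURE minimizes $F$ over

$$\{1\ge t_1\ge\dots\ge t_k\ge0,\quad a_jg_j\ge0\text{ for all }j\}.$$

Suppose $g_jz_j<0$. The unconstrained minimizer of $F$ in $a_j$ is

$$a_j=-\frac{st_j(1-t_j)z_j}{s^2t_j^2+1-s^2}.$$

It satisfies the sign constraint, so every limit point has this value. For the Bayes rule, $(a_j,w_j)\to(0,z_j/2)$. The limiting contribution of the pair $(j,k+j)$ to $\|X(\hat\beta_{\rm SURE}-\beta^*)\|^2/\sigma^2$ is therefore

$$(w_j-z_j/2)^2+(1-s^2)a_j^2=\chi(t_j)z_j^2,$$

where $\chi$ is continuous on $[0,1]$ and depends only on $s$. It has no zero, because $a_j=0$ forces $t_j\in\{0,1\}$ and then $w_j\ne z_j/2$.

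Since $E[z_j^21\{g_jz_j<0\}]=1$, Fatou's lemma and (2) prove the proposition with $c_\kappa=\frac12\min\chi$. □
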